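# A Short Proof of the Generalizability Theorem in Constrained Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schlaginhaufen & Kamgarpour (2023) showed that the rewards recovered by constrained inverse reinforcement learning generalize to all nearby transition laws and all constraint thresholds exactly when they agree with the expert's reward up to a constant. We give a short, self-contained proof. We perturb the transition law at a single state-action pair. An untouched action then keeps the shaping potential fixed, while the perturbed pair forces it to be constant. The argument needs no convex duality, rank computation or genericity argument, and it does not require strict convexity.

## 1 Introduction

Inverse reinforcement learning (IRL) infers a reward from an expert's behavior, usually in order to reuse that reward in another environment. Many rewards explain the same behavior, so one must ask how much of this ambiguity is harmless. Theorem 4.12 of Schlaginhaufen & Kamgarpour (2023), henceforth SK, answers that only additive constants are harmless, even if the transition law changes arbitrarily little. This is the theorem we reprove. SK's other main result, their Theorem 4.5, is the Karush–Kuhn–Tucker characterization of optimal occupancy measures. Their proof depends on it, and ours does not.

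**Related Work.** Ng et al. (1999) introduced potential shaping. Cao et al. (2021) showed that it is the only ambiguity under entropy regularization, and that two suitably different environments remove it. Rolland et al. (2022) expressed this requirement as a rank condition. Skalse et al. (2023) studied failures of transfer for rewards that may depend on the next state.

SK's proof (their Appendix C.6) has four steps:

1. Slater's condition is preserved under perturbation, by continuity of the pseudoinverse.
2. Generalizability is reduced to an intersection of shaping subspaces, using convex conjugates, the Moreau–Rockafellar theorem, polyhedral normal cones and a structure theorem for subdifferentials.
3. The rank condition is verified for two specially built transition laws.
4. These laws are moved into the given neighborhood, using that a nonzero determinant polynomial has finitely many roots.

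We know of no other proof. Later work concerns approximate transfer from finite data (Schlaginhaufen & Kamgarpour, 2024; Villin et al., 2026). The first of these papers has a two-state example in which changing one transition row makes the rank condition hold.

We borrow the observation that one action determines the potential. It underlies payoff normalization in dynamic discrete choice (Magnac & Thesmar, 2002) and anchor actions in IRL (Geng et al., 2020). Such normalizations are known to affect predictions under changed transitions (Aguirregabiria & Suzuki, 2014; Kalouptsidi et al., 2021). From SK we keep the plan of relaxing the constraints and intersecting shaping subspaces.

**Contribution.** We replace Steps 3 and 4 by a few lines about a single transition row (Proposition 4.2). We replace Steps 1 and 2, and the convex analysis behind them, by one tangent-plane estimate (Proposition 3.3) and the vanishing of a derivative at an interior maximum. Together these give the theorem (Theorem 4.4). The same perturbation also answers, when there are at least two states, a question that SK leave open in a footnote (Corollary 4.5). No proof below relies on a cited result.

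## 2 Background

**Notation.** There are $n$ states $s_1,\dots,s_n$ and $m>1$ actions $a_1,\dots,a_m$. We write $\Delta\subset\mathbb R^{nm}$ for the probability simplex over state-action pairs, $\mathbf 1$ for an all-one vector, and $\delta_s$ for the point mass at $s$. Inequalities between vectors, strict or not, hold in every coordinate.

The set of transition laws is $\mathfrak P\subset\mathbb R^{nm\times n}$. Row $(s,a)$ of $P\in\mathfrak P$ is $P(\cdot|s,a)$, and $P^a$ is the $n\times n$ block of action $a$. The matrix $E$ is defined by $(E\eta)(s,a)=\eta(s)$.

**Constrained Markov Decision Processes.** Fix a discount factor $\gamma\in(0,1)$, an initial distribution $\nu_0$ and safety costs $\Psi\in\mathbb R^{nm\times k}$. For a law $P$ and a threshold $b\in\mathbb R^k$, the occupancy measures and the feasible ones are

$$\mathcal M^P=\{\mu\ge0:(E-\gamma P)^\top\mu=(1-\gamma)\nu_0\},\qquad \mathcal F^{P,b}=\{\mu\in\mathcal M^P:\Psi^\top\mu\le b\}.$$

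We recall their standard description (Puterman, 1994). For any stochastic matrix $A$, the matrix $I-\gamma A$ has inverse $\sum_{t\ge0}\gamma^tA^t$. Write $\mu\geq 0$ as $\mu(s,a)=\nu(s)\pi(a|s)$ for a policy $\pi$, and let $P^\pi$ be the state transition matrix under $\pi$. The flow equation becomes $(I-\gamma P^\pi)^\top\nu=(1-\gamma)\nu_0$. Hence $\mathcal M^P$ consists of the vectors

$$\mu^{\pi,P}(s,a)=(1-\gamma)\,\pi(a|s)\sum_{t\ge0}\gamma^t\big(\nu_0^\top(P^\pi)^t\big)(s).\tag{1}$$

In particular, $\mathcal M^P$ is a nonempty compact convex subset of $\Delta$, and $\mu^{\pi,P}$ is continuous in $P$.

## 3 Convex Viewpoint

**Regularization.** Let $f:\mathcal X\to\mathbb R$ be continuous and convex, where $\mathcal X\supseteq\Delta$ is closed and convex. For a reward $r\in\mathbb R^{nm}$, put

$$J_r(\mu)=r^\top\mu-f(\mu),\qquad \mathsf{RL}^{P,b}(r)=\operatorname*{argmax}_{\mu\in\mathcal F^{P,b}}J_r(\mu).$$

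The expert acts in a fixed environment $(P_0,b_0)$. Nothing is assumed about other environments.

**Assumption 3.1** (Slater's condition). Some $z\in\mathcal M^{P_0}$ satisfies $z>0$.

**Assumption 3.2** (Steepness).

(a) $f$ is differentiable on $\operatorname{int}\mathcal X$, which contains the positive vectors of $\Delta$.

(b) $\|\nabla f(x_j)\|\to\infty$ whenever points $x_j\in\operatorname{int}\mathcal X$ converge to a point of the relative boundary of $\mathcal M^{P_0}$.

These follow from SK's Assumptions 3.2 and 4.9, in the sense in which SK use them. Appendix C gives the comparison.

**Positive Optimizers.** Steepness at $P_0$ keeps the unconstrained optimizers positive for all nearby laws.

**Proposition 3.3.** *Under Assumptions 3.1 and 3.2, fix $r\in\mathbb R^{nm}$. For all $P\in\mathfrak P$ sufficiently close to $P_0$, every maximizer of $J_r$ over $\mathcal M^P$ is positive.*

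The proof, in Appendix A, adapts the familiar estimate that bounds multipliers by means of a Slater point.

## 4 Constrained IRL

**Problem Formulation.** Let $\mathcal R\subseteq\mathbb R^{nm}$ be a reward class and let $\mu^{\mathrm E}$ be the expert's occupancy measure.

**Assumption 4.1** (Realizability). There is $r^{\mathrm E}\in\mathcal R$ with $\mu^{\mathrm E}\in\mathsf{RL}^{P_0,b_0}(r^{\mathrm E})$.

The recovered rewards are

$$\mathsf{IRL}(\mu^{\mathrm E})=\operatorname*{argmin}_{r\in\mathcal R}\ \max_{\mu\in\mathcal F^{P_0,b_0}}\big[r^\top(\mu-\mu^{\mathrm E})-f(\mu)\big].$$

The inner maximum is at least $-f(\mu^{\mathrm E})$, with equality exactly when $\mu^{\mathrm E}$ is optimal for $r$. So $\mathsf{IRL}(\mu^{\mathrm E})$ is the set of rewards in $\mathcal R$ for which the expert is optimal. In particular, it contains $r^{\mathrm E}$.

**Identifiability.** The shaping subspace of a law $P$ is $\mathcal U^P=\{(E-\gamma P)\eta:\eta\in\mathbb R^n\}$. Given $\varepsilon\in(0,1]$, define $P_1,\dots,P_n\in\mathfrak P$ by changing one row of $P_0$:

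$$P_i(\cdot|s_1,a_1)=(1-\varepsilon)P_0(\cdot|s_1,a_1)+\varepsilon\,\delta_{s_i}.\tag{2}$$

**Proposition 4.2.** *Every vector in $\mathcal U^{P_0}\cap\mathcal U^{P_1}\cap\dots\cap\mathcal U^{P_n}$ is constant.*

Since action $a_2$ is untouched, such a vector has the same potential $\eta$ under all these laws. The changed row then says that $\eta(s_i)$ does not depend on $i$. Appendix B.1 writes this out.

**Generalizability.** The following definition and equivalence are due to SK.

**Definition 4.3.** IRL *generalizes* to $\mathcal P\subseteq\mathfrak P$ and $\mathcal B\subseteq\mathbb R^k$ if $\mathsf{RL}^{P,b}(r)=\mathsf{RL}^{P,b}(r')$ for all $r,r'\in\mathsf{IRL}(\mu^{\mathrm E})$, $P\in\mathcal P$ and $b\in\mathcal B$.

**Theorem 4.4.** *Under Assumptions 3.1, 3.2 and 4.1, let $\mathcal O\subseteq\mathbb R^{nm\times n}$ be any neighborhood of $P_0$. The following are equivalent:*

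*(i) IRL generalizes to $\mathcal O\cap\mathfrak P$ and $\mathbb R^k$.*

*(ii) $\mathsf{IRL}(\mu^{\mathrm E})\subseteq r^{\mathrm E}+\operatorname{span}(\mathbf 1)$.*

The proof, in Appendix B.2, joins the two propositions by observing that rewards with a common positive maximizer over $\mathcal M^P$ differ by an element of $\mathcal U^P$.

In a footnote to their theorem, SK expect that a neighborhood of thresholds suffices when $\mathcal R=\mathbb R^{nm}$. For $n>1$, a single threshold suffices.

**Corollary 4.5.** *Under Assumption 4.1, let $\mathcal R=\mathbb R^{nm}$ and $n>1$. Suppose that $\Psi^\top z<b$ for some positive $z\in\mathcal M^{P_0}$. Then (ii) fails, and there is no neighborhood $\mathcal O$ of $P_0$ for which IRL generalizes to $\mathcal O\cap\mathfrak P$ and $\{b\}$.*

Under Assumption 3.1 every $b>b_0$ qualifies, as one sees by mixing a small amount of a positive occupancy measure into $\mu^{\mathrm E}$. The proof is in Appendix B.3.

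## 5 Limitations and Future Work

Like SK, we treat finite spaces and exact optimizers. Their determinant argument also shows that pairs of laws satisfying the rank condition are dense in $\mathfrak P\times\mathfrak P$. That by-product is not part of the theorem, and we do not reprove it. It would be interesting to know whether perturbing a single action also gives useful bounds on approximate transfer.

## 6 Summary

If a reward generalizes, its difference from the expert's reward is a potential shaping under every nearby law. One unchanged action fixes the potential, and one perturbed row makes it constant.

## A Proof of Proposition 3.3

Write $J=J_r$. If the claim fails, there are laws $Q_j\to P_0$ and maximizers $\mu_j$ of $J$ over $\mathcal M^{Q_j}$, each with a zero coordinate. Passing to a subsequence, $\mu_j\to\mu\in\mathcal M^{P_0}$, and $\mu$ has a zero coordinate. The segment from the Slater point $z>0$ to $\mu$ cannot be prolonged within $\mathcal M^{P_0}$, so $\mu$ lies on the relative boundary.

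By (1) there are $z_j\in\mathcal M^{Q_j}$ with $z_j\to z$. Take a closed Euclidean ball $B\subseteq\mathcal X$ with center $z$ and radius $2\rho>0$. For large $j$ we have $z_j>0$ and $\|z_j-z\|_2\le\rho$. The points

$$x_j=\mu_j+\tfrac1j(z_j-\mu_j)$$

are then positive vectors of $\Delta$, and $x_j\to\mu$. Put $g_j=\nabla J(x_j)$.

Along the segment from $\mu_j$ to $z_j$, the concave function $J$ starts at its maximum and so is nonincreasing. Thus $g_j^\top(z_j-x_j)\le0$. For every unit vector $u$, the tangent-plane inequality at $x_j$ gives

$$\min_BJ\ \le\ J(z_j-\rho u)\ \le\ J(x_j)+g_j^\top(z_j-x_j)-\rho\,g_j^\top u\ \le\ \max_\Delta J-\rho\,g_j^\top u.$$

Hence $\rho\|g_j\|_2\le\max_\Delta J-\min_BJ$. So $\nabla f(x_j)=r-g_j$ is bounded, contradicting Assumption 3.2(b). ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 4.2

Let $d=(E-\gamma P_i)\eta_i$ for $i=0,\dots,n$. The rows of action $a_2$ read

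$$d(\cdot,a_2)=(I-\gamma P_0^{a_2})\eta_i.$$

This matrix is invertible, so all $\eta_i$ equal one vector $\eta$. Therefore $(P_i-P_0)\eta=0$. By (2), row $(s_1,a_1)$ of this equation is

$$\eta(s_i)=(P_0\eta)(s_1,a_1),\qquad i=1,\dots,n.$$

The right side does not depend on $i$. Thus $\eta=c\mathbf 1$ for some $c$, and $d=(1-\gamma)c\mathbf 1$. ∎

### B.2 Proof of Theorem 4.4

Adding $c\mathbf 1$ to a reward adds $c$ to its objective on $\Delta$, so (ii) implies (i).

Assume (i) and let $r\in\mathsf{IRL}(\mu^{\mathrm E})$. Choose $b$ so large that $\Psi^\top\mu\le b$ on $\Delta$. Then $\mathcal F^{P,b}=\mathcal M^P$ for every $P$. Choose $\varepsilon$ in (2) so small that $P_0,\dots,P_n$ lie in $\mathcal O$ and satisfy the conclusion of Proposition 3.3 for $r^{\mathrm E}$.

Let $P$ be any of these laws, and let $\mu$ maximize $J_{r^{\mathrm E}}$ over $\mathcal M^P$. Then $\mu>0$, and by (i) it also maximizes $J_r$. If $(E-\gamma P)^\top h=0$, then $\mu+\tau h\in\mathcal M^P$ for small $|\tau|$. Differentiating both objectives at $\tau=0$ gives

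$$r^\top h=\nabla f(\mu)^\top h=(r^{\mathrm E})^\top h.$$

So $r-r^{\mathrm E}$ is orthogonal to the kernel of $(E-\gamma P)^\top$, which means that it lies in $\mathcal U^P$. By Proposition 4.2, it is constant. ∎

This completes the proof of the theorem. Nothing below is used in it.

### B.3 Proof of Corollary 4.5

Since $\dim\mathcal U^{P_0}=n>1$, there is a nonconstant $d=(E-\gamma P_0)\eta$. On $\mathcal M^{P_0}$ we have $d^\top\mu=(1-\gamma)\eta^\top\nu_0$. Hence $r^{\mathrm E}+\lambda d\in\mathsf{IRL}(\mu^{\mathrm E})$ for all $\lambda\in\mathbb R$, and (ii) fails.

Take $\varepsilon$ so small that each $P\in\{P_0,\dots,P_n\}$ lies in $\mathcal O$ and, by (1), has a positive $z^P\in\mathcal M^P$ with $\Psi^\top z^P<b$. If IRL generalizes, one point of $\mathcal F^{P,b}$ is optimal for every $r^{\mathrm E}+\lambda d$. Letting $\lambda\to\pm\infty$ shows that this point both maximizes and minimizes $d^\top\mu$. So $d^\top\mu$ is constant on $\mathcal F^{P,b}$.

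This set contains $z^P+\tau h$ whenever $(E-\gamma P)^\top h=0$ and $|\tau|$ is small. Thus $d\in\mathcal U^P$ for all $n+1$ laws, contradicting Proposition 4.2. ∎

## C Comments on the Assumptions

Theorem 4.4 drops three of SK's hypotheses: strict convexity of $f$, convexity of $\mathcal R$, and strict feasibility of the safety constraints. SK state steepness for $P_0$ but also apply it to perturbed laws in their Step 2. Proposition 3.3 needs it only for $P_0$.

We have also written out two conventions that SK use implicitly. Without either one the theorem is false, even for strictly convex $f$. In both examples below, $k=1$, $\Psi=0$ and $b_0=1$.

**The Domain of $f$.** In proving their Corollary 4.10, SK pass from differentiability on $\operatorname{int}\mathcal X$ to differentiability on $\operatorname{relint}\mathcal M^{P_0}$. This presupposes $z\in\operatorname{int}\mathcal X$. Every positive $x\in\Delta$ equals $\theta z+(1-\theta)y$ for some $y\in\Delta$ and small $\theta>0$. So $x\in\operatorname{int}\mathcal X$ too, as in our Assumption 3.2(a).

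Without this convention, $\mathcal X=\Delta$ makes steepness vacuous. Adapting SK's Example 4.8, take $n=1$, $m=2$, $f=\frac12\|\cdot\|_2^2$ and $\mathcal R=\{(0,\theta):\theta\ge2\}$. All these rewards have the optimizer $(0,1)$, so (i) holds and (ii) fails.

**Slater's Condition.** SK write this condition as $\operatorname{relint}\mathcal F^{P_0,b_0}\neq\emptyset$. In their Proposition B.3 and their Step 1, they use it to mean that some $z\in\mathcal M^{P_0}$ has $z>0$ and $\Psi^\top z<b_0$. Our Assumption 3.1 keeps only $z>0$.

A nonempty feasible set alone would not suffice. Let $n=m=2$ and $\nu_0=\delta_{s_1}$, and let $P_0$ always lead to $s_1$. On $\mathcal X=\mathbb R^4_+$ take

$$f(\mu)=\sum_a\mu(s_1,a)\log\mu(s_1,a)+\tfrac12\sum_a\mu(s_2,a)^2,$$

which satisfies Assumption 3.2. With $e_{s,a}$ the unit vectors, let $r^{\mathrm E}=-e_{s_2,a_1}$ and $\mathcal R=\{\theta r^{\mathrm E}:\theta\ge1\}$. The expert is uniform over the actions at $s_1$, and $\mathsf{IRL}(\mu^{\mathrm E})=\mathcal R$. So (ii) fails.

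Let $\mu^P$ be the optimizer for $r^{\mathrm E}$ under $P$. As $P\to P_0$, every limit point of $\mu^P$ is optimal under $P_0$ by (1), so $\mu^P\to\mu^{\mathrm E}$. Define $h^P$ in the kernel of $(E-\gamma P)^\top$ by

$$h^P(\cdot,a_1)=-\delta_{s_2},\qquad h^P(\cdot,a_2)=(I-\gamma P^{a_2})^{-\top}(I-\gamma P^{a_1})^\top\delta_{s_2}.$$

Then $h^P\to e_{s_2,a_2}-e_{s_2,a_1}$. If $\mu^P(s_2,a_1)>0$ along a sequence $P\to P_0$, then $h^P$ is eventually a feasible direction at $\mu^P$, and the derivative of $J_{r^{\mathrm E}}$ along it tends to $1$. This contradicts optimality.

Hence $\mu^P(s_2,a_1)=0$ for all $P$ near $P_0$. It follows that $\mu^P$ is the unique optimizer for every reward in $\mathcal R$, so (i) holds for a small enough $\mathcal O$.
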